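# Conditional Akaike information under binary mixed models with small or large clusters and singular covariance matrices

Claude

*Autonomous unpublished manuscript*

## Summary

Donohue et al. (2011) showed that their conditional Akaike information criterion is asymptotically unbiased when the cluster size grows faster than the number of clusters $m$ and the random effects are nondegenerate. We construct a criterion for binary responses that needs neither requirement. We assume a logit or probit mixed model with normal random effects, bounded covariates and parameters, and an identifiability condition. This condition holds for non-collinear designs if a fixed fraction of the clusters have sizes comparable to the largest and at least a constant; size two suffices for logistic random intercepts. The bias is $O\{\exp(-cm^{1/3})\}$ uniformly over the cluster sizes and the covariance matrix, singular matrices included. It is $O(e^{-cm})$ if the covariance matrix is bounded away from singularity. The fitting method need only satisfy a fourth moment bound, which we verify for maximum likelihood with posterior modes in correctly specified logistic models. An example shows that the exponential rate cannot be improved in general, and that it is unattainable when a variance may be zero.

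*Some key words:* Akaike information; Bhattacharyya basis; Boundary parameter; Covariance penalty.

## 1. Introduction

When a mixed model is used to predict further outcomes in the clusters already observed, it should be assessed with the random effects held fixed. Suppose that cluster $i$ $(i=1,\ldots,m)$ has $n_i$ outcomes $y_{ij}$, independent given a random effect $b_i$, and put $n=\max_i n_i$. Let $y^0$ be a conditionally independent copy of $y$ given $b$, and let $l=\sum_i l_i$ be the conditional loglikelihood. Vaida & Blanchard (2005) proposed the target
$$
\mathrm{cAI}=-2E\,l\{y^0\mid\hat\beta(y),\hat b(y)\}. \tag{1}
$$
For generalized linear mixed models, Theorem 1 of Donohue et al. (2011) states that $-2l(y\mid\hat\beta,\hat b)+2\rho$ estimates (1) with bias $o(1)$, where $\rho$ is the effective degrees of freedom. Its eleven conditions include $n/m\to\infty$ and asymptotic normality of all the estimated random effects. For normal random effects, $\rho$ is defined through the inverse of their covariance matrix $\Sigma$. Yet many studies have numerous small clusters, and $\Sigma$ is singular whenever a model contains an unnecessary random effect.

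For normal, Poisson and exponential responses, exact identities overcome these difficulties (Liang et al., 2008; Greven & Kneib, 2010; Lian, 2012; Saefken et al., 2014). That approach does not extend to binary responses (Saefken et al., 2014), for which Säfken et al. (2021) use a plug-in version of the covariance penalty of Efron (2004). Yu & Yau (2012) account for the estimation of variance components, with growing cluster sizes. Yu et al. (2018) allow misspecification, and Kawakubo (2014) treats conjugate empirical Bayes models. Zheng et al. (2024) do not restrict the cluster sizes, but their remainder vanishes only as those sizes increase.

We know of no criterion for logit or probit mixed models whose bias has been shown to vanish uniformly over cluster sizes and over possibly singular $\Sigma$. Section 2 gives one, with bias smaller than any power of $1/m$. Section 3 gives lower bounds.

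Our penalty combines a conditional parametric bootstrap, in the spirit of Efron (2004), with a projection on the basis of Bhattacharyya (1946). The projection formula and its use with sample splitting are taken from Bonhomme et al. (2024, Theorem 1), who build on work including Waterman & Lindsay (1996) and Robins et al. (2008). They fix the order of the projection and assume that its Gram matrix is invertible. Here the order grows with $m$, invertibility is proved, and the bounds hold up to the boundary of the parameter space. Related results are the second-order bias corrections of Hall & Maiti (2006) for small area prediction, and the estimators of average effects of Beyhum et al. (2026), whose bias decays exponentially in the cluster size.

## 2. Binary mixed models

### 2·1. *Model and notation*

Let $\mu$ be the logistic or the standard normal distribution function. The clusters are independent, the covariates are fixed, and
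$$
\mathrm{pr}(y_{ij}=1\mid b_i)=\mu(\eta_{ij}),\qquad \eta_{ij}=\beta_w^{\rm T}w_{ij}+(\Gamma a_i+b_i)^{\rm T}z_{ij},\qquad b_i\sim N(0,\Sigma). \tag{2}
$$
The vector $a_i$ holds the cluster-level covariates, usually including 1, and $w_{ij}$ holds the remaining covariates without random effects. Write $\beta=(\beta_w,\Gamma)$ and $\psi=(\beta,\Sigma)$, and let $r$ be the dimension of $\psi$. For a fixed $\kappa\in(0,1)$, the parameter space $\Psi$ is one of
$$
\Psi_1=\{\psi:|\beta|\le1/\kappa,\ 0\le\Sigma\le I/\kappa\},\qquad \Psi_0=\{\psi\in\Psi_1:\Sigma\ge\kappa I\}.
$$

We regard (2) as the full model. The estimators $\hat\beta,\hat b$ may come from any candidate model and any fitting method that gives finite linear predictors. The optimism in cluster $i$ is
$$
W_i=l_i\{y_i\mid\hat\beta(y),\hat b(y)\}-l_i\{y_i^0\mid\hat\beta(y),\hat b(y)\},
$$
so that $\mathrm{cAI}=-2E\,l(y\mid\hat\beta,\hat b)+2\sum_iE(W_i)$. The fitting method enters our bounds only through
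$$
R=\max_i\inf_Z\,\{E(W_i-Z)^4\}^{1/4}, \tag{3}
$$
where $Z$ ranges over the functions of $(y_i,y_i^0)$ that change sign when the two arguments are exchanged. Such functions have mean zero under every parameter value.

### 2·2. *The criterion*

Let $y_{-i}$ be the data without cluster $i$, and define
$$
G_i(\psi)=E_\psi(W_i\mid y_{-i}).
$$
This is computed by regenerating cluster $i$ from (2) and refitting. At the true parameter, $\sum_iG_i(\psi)$ would be an exactly unbiased penalty. We estimate each term and correct the error due to the estimation of $\psi$.

Condition C2 in the Appendix supplies at least $\kappa m$ disjoint groups of clusters, each of which identifies $\psi$. Divide the groups as evenly as possible into three batches. For each $i$, fix two batches that do not contain cluster $i$. Let $\tilde\psi$ maximize over $\Psi$ the marginal likelihood of the first. Let $y_B$ be the data in $m_1$ fixed groups of the second, with probability function $p_\psi(y_B)$.

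For multi-indices $\alpha$ of order $|\alpha|\le k$, put
$$
L_\alpha=\frac{\partial^\alpha p_{\tilde\psi}(y_B)}{\alpha!\,p_{\tilde\psi}(y_B)},\qquad G_{i\alpha}=\frac{\partial^\alpha G_i(\tilde\psi)}{\alpha!}.
$$
Let $\tilde E$ integrate $y_B$ under $\tilde\psi$, with all other data fixed. Define $U_i$ as the linear combination of the $L_\alpha$ that solves the linear equations
$$
\tilde E(U_iL_\gamma)=\sum_{0\ne\alpha\le\gamma}\tilde E(G_{i\alpha}L_{\gamma-\alpha})\qquad(|\gamma|\le k). \tag{4}
$$
Put $S_i=G_i(\tilde\psi)+U_i$. Equations (4) say that the mean of $S_i-G_i(\psi')$, when $y_B$ is drawn under $\psi'$, vanishes at $\psi'=\tilde\psi$ together with its derivatives up to order $k$. In particular, $S_i$ does not depend on the linear coordinates used for $\psi$.

Finally, let $\bar S_i$ be the point of $[-e^{2k},e^{2k}]$ nearest to $S_i$, and set
$$
\mathrm{cAIC}_k=-2l(y\mid\hat\beta,\hat b)+2\rho_k,\qquad \rho_k=\sum_{i=1}^m\bar S_i. \tag{5}
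$$

### 2·3. *Bias of the criterion*

**Theorem 1.** *Let $\Psi=\Psi_\nu$ with $\nu\in\{0,1\}$. Suppose that (2) holds with $\psi\in\Psi$, and that Conditions C1 and C2 in the Appendix hold. There are $\varepsilon,C>0$, depending only on the constants in those conditions and the dimensions of the covariates, with the following property. If $m_1\le\varepsilon m$ and $1\le k\le\varepsilon m_1^{1/(1+2\nu)}$, then (4) has a unique solution, and for every fitting method*
$$
|E(\mathrm{cAIC}_k)-\mathrm{cAI}|\le Cm(1+R)^{3/2}e^{-k}, \tag{6}
$$
$$
E\Big|\rho_k-\sum_iG_i(\psi)\Big|\le CmR(k/m_1)^{1/2}+Cm(1+R)^{3/2}e^{-k}. \tag{7}
$$

The constants do not depend on $n$. All proofs are in the Appendix. Condition C1 bounds the covariates, and Condition C2 can be checked from the design as follows. Write $u_{ij}=(w_{ij}^{\rm T},z_{ij}^{\rm T})^{\rm T}$.

**Proposition 1.** *Assume Condition C1. Suppose that there are at least $\kappa m$ disjoint groups $g$, each with at most $1/\kappa$ clusters and with $\sum_{i\in g}a_ia_i^{\rm T}\ge\kappa I$. There is an $n_0$, depending only on $\kappa$ and the dimensions, such that Condition C2 holds in either of the following cases, with a constant depending only on the same quantities.*

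*(a) $n\ge n_0$, and $\sum_ju_{ij}u_{ij}^{\rm T}\ge\kappa nI$ for every cluster in the groups.*

*(b) $n<n_0$, the link is logit, $z_{ij}=1$, every cluster in the groups has $n_i\ge2$, and $\sum_{i\in g}\sum_j(w_{ij}-\bar w_i)(w_{ij}-\bar w_i)^{\rm T}\ge\kappa I$ for every $g$, where $\bar w_i$ is the cluster mean.*

Clusters outside the groups may have any sizes up to $n$ and any bounded covariates. We next bound $R$ for the estimators considered by Donohue et al. (2011).

**Corollary 1.** *In Theorem 1 take $m_1=\lfloor\varepsilon m\rfloor$ and $k=\lfloor\varepsilon m_1^{1/(1+2\nu)}\rfloor$, with $m$ larger than a constant. Let $(\hat\beta,\hat\Sigma)$ maximize the marginal likelihood over a closed set $\Psi'\subset\Psi$, and let $\hat b$ be the corresponding posterior mode.*

*(i) If the link is logit and $\psi\in\Psi'$, then $R\le C$ and*
$$
|E(\mathrm{cAIC}_k)-\mathrm{cAI}|\le\begin{cases}C\exp(-cm^{1/3}),&\Psi=\Psi_1,\\ C\exp(-cm),&\Psi=\Psi_0,\end{cases}
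$$
*where $c,C>0$ do not depend on $\psi$ or on the cluster sizes.*

*(ii) For either link, whether or not $\psi\in\Psi'$, the same bounds on the bias hold with $C$ replaced by $Cn^3$.*

Thus in case (i) the only limit required is $m\to\infty$. With $\Psi=\Psi_1$, the candidate model may contain redundant random effects.

One can also avoid the unspecified constant $\varepsilon$. Take $m_1=\lfloor m/\log m\rfloor$ and $k=\lceil\log^2m\rceil$. For bounded $R$, the bias is then smaller than any power of $1/m$, and by (7) the penalty is within $O_p(m^{1/2}\log^{3/2}m)$ of the unbiased penalty $\sum_iG_i(\psi)$.

## 3. Lower bounds on the bias

A short calculation illustrates why we replace the effective degrees of freedom. Let $n_i=n$ and $\eta_{ij}=b_i$, with the logit link and standard logistic $b_i$. The cluster total $T_i$ is uniform on $\{0,\ldots,n\}$. The joint likelihood is maximized at $\hat\mu_i=(T_i+1)/(n+2)$, which is also $E\{\mu(b_i)\mid y\}$, and $\rho=mn/(n+2)$. By Stirling's formula,
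$$
E(W_i)=E\{(2\hat\mu_i-1)\,\mathrm{logit}\,\hat\mu_i\}=1-\{\log n+O(1)\}/n .
$$
The criterion based on $\rho$ therefore has bias $2m\{\log n+O(1)\}/n$.

The next result applies to all penalties. Consider (2) with the logit link, $n_i=3$ and $\eta_{ij}=\beta+b_i$. Fit the empirical logits $\hat\eta_{ij}=\log\{(T_i+1/2)/(7/2-T_i)\}$. Theorem 1 applies, by the proof of Proposition 1(b), and $R$ is bounded.

**Theorem 2.** *In this example, let $0\le\Sigma_0<\Sigma_1$ and define*
$$
e_m=\inf_{\hat\rho}\ \sup_{\beta=0,\ \Sigma\in[\Sigma_0,\Sigma_1]}\big|E\{-2l(y\mid\hat\beta,\hat b)+2\hat\rho\}-\mathrm{cAI}\big|,
$$
*where the infimum is over all statistics $\hat\rho(y)$. Then $\limsup_m e_m^{1/m}>0$. If $\Sigma_0=0$, then $\limsup_m e_m^{1/m}\ge1$.*

So no general theorem on $\Psi_0$ can give a rate faster than exponential, and none on $\Psi_1$ can give an exponential rate.

## 4. Discussion

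Theorem 1 obtains its accuracy from the number of clusters, and does not need the individual random effects to be estimated consistently. In return it uses their normal distribution, so the full model must be correct even though the candidate models need not be. The theorem is restricted to binary responses, whereas Donohue et al. (2011) allow other responses and other random effects distributions when $n/m\to\infty$.

The penalty (5) requires repeated refitting and is much more costly than $\rho$. We have not studied its numerical performance. We also do not know whether the exponent $1/3$ is best possible.

## Appendix

### *Setup and conditions for Theorem 1*

We use $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm. Put $V=\Sigma+n^{-1}I$. An increment $\Delta=(\Delta_w,\Delta_\Gamma,\Delta_\Sigma)$ has standardized coordinates at $\psi$ given by
$$
t=(t_1,t_2,t_3)=(n^{1/2}\Delta_w,\ V^{-1/2}\Delta_\Gamma,\ V^{-1/2}\Delta_\Sigma V^{-1/2}).
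$$
We identify $t$ with a vector in $\mathbb R^r$ through an orthonormal basis. Write $|\Delta|_\psi=|t|$ and $\varrho(\psi,\psi')=\max(|\psi'-\psi|_\psi,|\psi'-\psi|_{\psi'})$.

*Condition C1.* All $|w_{ij}|$, $|z_{ij}|$ and $|a_i|$ are at most $1/\kappa$.

*Condition C2.* There are $\kappa_1>0$ and at least $\kappa m$ disjoint nonrandom groups, of at most $1/\kappa$ clusters each, whose probability functions satisfy
$$
\sum_{y}\{p_\psi(y)p_{\psi'}(y)\}^{1/2}\le(1+|\psi'-\psi|_\psi^2)^{-\kappa_1}\qquad(\psi,\psi'\in\Psi).
$$

The left side is the Hellinger affinity. It is symmetric, so the bound also holds with $\varrho(\psi,\psi')$ in place of $|\psi'-\psi|_\psi$.

Constants $c,C>0$ may change from line to line. They depend only on $\kappa,\kappa_1$, the dimensions and the orders of the moments involved. We use three elementary facts.

First, if $|\psi'-\psi|_\psi\le u$, then $(1-u)V\le V'\le(1+u)V$. Hence
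$$
|\Delta|_\psi\le(1+u)|\Delta|_{\psi'},\qquad\text{and}\quad|\Delta|_{\psi'}\le2|\Delta|_\psi\ \text{ if }u\le1/2. \tag{A1}
$$
Secondly, if $q$ is even and $X$ is a complex random variable with mean zero and $\|X\|_q\le x\le C$, then expanding $|1+X|^q$ gives
$$
\|1+X\|_q\le\exp(Cx^2). \tag{A2}
$$
Thirdly, if $x\ge0$, $(k+1)^\nu x\le1/2$ and $j_0\in\{1,2\}$, then
$$
\sum_{j=j_0}^{k+1}(j^\nu x)^j\le x^{j_0}\sum_{j\ge j_0}j^{j_0}2^{j_0-j}\le Cx^{j_0}. \tag{A3}
$$

### *Three lemmas*

**Lemma 1.** *Let $p_\psi$ be the probability function of a cluster, of a pair $(y_i,y_i^0)$, or of a group. Let $C_\alpha=\partial_t^\alpha p_\psi/(\alpha!\,p_\psi)$ in standardized coordinates at $\psi$. For each even $q$ the following hold, with norms taken under $\psi$.*

*(i) $\|C_\alpha\|_q\le(C|\alpha|^\nu)^{|\alpha|}$ for $\alpha\neq0$. This holds with $\nu=1$ whenever $\Sigma\ge0$, and with $\nu=0$ on $\Psi_0$.*

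*(ii) If $\Sigma,\Sigma'\ge0$ and $\delta=|\psi'-\psi|_\psi\le c$, then $\|p_{\psi'}/p_\psi\|_q\le\exp(C\delta^2)$.*

*Proof.* For one response, let $Q(s)$ be the ratio of its probability at $\eta+s$ to its probability at $\eta$. For the probit link, write $y=I(\eta+e>0)$ with $e$ standard normal; then $Q(s)=E\{\exp(se-s^2/2)\mid y\}$. For the logit link, $Q(s)=e^{sy}/\{1+\mu(\eta)(e^s-1)\}$. This has mean one, satisfies $|Q(s)-1|\le C|s|$ for complex $|s|\le1/4$, and is at most $e^{|s|}$ for real $s$.

By Jensen's inequality for the probit link and (A2) for the logit link, $E|Q(s)|^q\le\exp(C|s|^2)$ for each $q\ge1$. This holds uniformly in $\eta$, for all real $s$ and for complex $|s|\le1/4$. For real $s$ it also holds for negative powers, by exchanging $\eta$ and $\eta+s$.

Consider one cluster with at most $2n$ responses. Write its probability function as $p(\beta_w,\tau,\Sigma)$, where $\tau=\Gamma a_i$. This is a normal average of a function with bounded derivatives of all orders. It is therefore smooth up to the boundary of $\{\Sigma\ge0\}$ and satisfies the heat equation: its derivative in the direction $\Delta_\Sigma$ is $\mathrm{tr}(\Delta_\Sigma\,\partial_\tau^2p)/2$.

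Given vectors $u,v$, put $h=V^{-1/2}v$, so that $V^{1/2}v=\Sigma h+h/n$. Absorbing the first term in the distribution of $b_i$ gives, also for singular $\Sigma$,
$$
\frac{p(\beta_w+n^{-1/2}u,\tau+V^{1/2}v,\Sigma)}{p(\beta_w,\tau,\Sigma)}
=E\Big\{e^{h^{\rm T}b_i-h^{\rm T}\Sigma h/2}\prod_jQ_j\Big(\frac{w_{ij}^{\rm T}u}{n^{1/2}}+\frac{z_{ij}^{\rm T}h}{n}\Big)\,\Big|\,y\Big\}. \tag{A4}
$$
Here $|\Sigma^{1/2}h|\le|v|$ and $|h|\le n^{1/2}|v|$. By Jensen's inequality and independence given $b_i$, the $q$th absolute moment of (A4) is at most $\exp\{C(|u|^2+|v|^2)\}$. This holds for complex $(u,v)$ of norm at most $c$, where (A4) is holomorphic. It also holds for all real $(u,v)$, and then for negative powers as well.

By Cauchy's formula, a derivative of (A4) at zero of order $j\ge1$ has $L^q$ norm at most $C^jj!$. By the heat equation, $\partial_t^\alpha p/p$ is a combination of such derivatives of order at most $2|\alpha|$, with coefficients of total absolute value at most $C^{|\alpha|}$. Hence
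$$
\|C_\alpha\|_q\le C^{|\alpha|}(2|\alpha|)!/\alpha!\le(C|\alpha|)^{|\alpha|}.
$$

On $\Psi_0$, the ratio of normal densities of $\Gamma a_i+b_i$ is holomorphic in $(t_2,t_3)$ and bounded in $L^q$ for $|t|\le c$. Multiply it by $\prod_jQ_j(n^{-1/2}w_{ij}^{\rm T}t_1)$, condition on $y$ and apply Cauchy's formula. This gives $\|C_\alpha\|_q\le C^{|\alpha|}$. Leibniz's rule and independence extend both bounds to groups, which proves (i).

For (ii), again begin with one cluster. Write $p,p'$ for the probability functions at $\psi,\psi'$, and $p''$ for that at $(\beta,\Sigma+\delta V)$. We have $0\le\Sigma+\delta V-\Sigma'\le4\delta V'$. Thus $p''$ is a mixture of the real shifts (A4) of $p$, and also of those of $p'$. In each mixture $(u,v)$ is normal, with mean and covariance of size $O(\delta)$. For small $\delta$, Jensen's inequality bounds both $E_p(p''/p)^{2q-1}$ and $E_{p'}(p''/p')^{1-2q}$ by $C$. By the Cauchy–Schwarz inequality under $p''$,
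$$
E_p(p'/p)^q\le\{E_{p'}(p''/p')^{1-2q}\,E_p(p''/p)^{2q-1}\}^{1/2}\le C .
$$
The same bound follows for groups by independence.

Now let $p_x$ correspond to $\psi+x(\psi'-\psi)$, and let $s_x=\partial_x\log p_x$. Then $p'-p=\int_0^1s_xp_x\,dx$, and
$$
E_p|s_xp_x/p|^q\le\{E_{p_x}|s_x|^{2q}\,E_p(p_x/p)^{2q-1}\}^{1/2}. \tag{A5}
$$
By (i), (A1) and the preceding bound, applied with $2q$, this is at most $(C\delta)^q$. Hence $\|p'/p-1\|_q\le C\delta$, and (A2) gives (ii). □

The next lemma adapts the method of Ibragimov & Has'minskii (1981, Ch. I).

**Lemma 2.** *Consider the likelihood of a fixed set of clusters containing at least $\kappa m/4$ of the groups. Let $\hat\psi\in\Psi$ have likelihood at least that of the true $\psi$. For $m\ge C$,*
$$
\mathrm{pr}\{\varrho(\psi,\hat\psi)>s\}\le C(1+s^2)^{-cm}\qquad(s>0).
$$

*Proof.* Let $\mathcal N$ be a maximal subset of $\Psi$ in which distinct points have $\varrho\ge m^{-1/2}$. By (A1), its points with $\varrho(\psi,\psi')\le u$ are separated by $m^{-1/2}/(1+u)$ in the norm $|\cdot|_\psi$. A volume comparison shows that there are at most $C(1+m^{1/2}u)^{2r}$ of them.

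For $\psi'\in\mathcal N$, let $T$ be the supremum of $p_{\psi''}/p_{\psi'}$ over $\psi''\in\Psi$ with $|\psi''-\psi'|_{\psi'}\le m^{-1/2}$. On this convex set, Lemma 1(ii) bounds any fixed moment of the likelihood ratio. By Lemma 1(i) and the Marcinkiewicz–Zygmund inequality, the score in a direction $\Delta$ has $L^{2q}$ norm at most $Cm^{1/2}|\Delta|_{\psi'}$. As in (A5), the increments of the likelihood ratio then have $L^q$ norm at most $Cm^{1/2}|\Delta|_{\psi'}$.

A continuous process on a subset of the unit ball of $\mathbb R^r$ that is bounded and Lipschitz in $L^q$, with $q>r$, has its supremum bounded in $L^q$ (van der Vaart & Wellner, 1996, Corollary 2.2.5). After rescaling, this gives $E_{\psi'}T^2\le C$.

Put $Y=p_{\psi'}/p_\psi$. By Condition C2, $A=E_\psi Y^{1/2}\le\{1+\varrho(\psi,\psi')^2\}^{-cm}$. With $x=A^{2/3}$,
$$
\mathrm{pr}(YT\ge1)\le\mathrm{pr}(Y\ge x)+E_\psi\{Y^2T^2I(Y<x)\}\le Ax^{-1/2}+Cx\le CA^{2/3}.
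$$

Some $\psi'\in\mathcal N$ has $\varrho(\psi',\hat\psi)<m^{-1/2}$. For this point $YT\ge1$, and (A1) gives $\varrho(\psi,\hat\psi)\le2\varrho(\psi,\psi')+m^{-1/2}$. For $s\ge2m^{-1/2}$, sum over the points with $\varrho(\psi,\psi')\ge s/4$, in shells of width $m^{-1/2}$. The probability in the lemma is then at most
$$
C(1+s^2/16)^{-cm}\sum_{j\ge0}(j+2)^{2r}(1+j^2/m)^{-cm}.
$$
The series is bounded for $m\ge C$, because $(1+j^2/m)^m$ increases with $m$. Also $1+s^2/16\ge(1+s^2)^{1/16}$. For $s<2m^{-1/2}$ it suffices to enlarge $C$. □

Fix any $\tilde\psi\in\Psi$, and take the $L_\alpha$ in standardized coordinates at $\tilde\psi$. For $P=\sum_{|\alpha|\le k}x_\alpha L_\alpha$, define
$$
D^\gamma P=\sum_{\alpha\ge\gamma}x_\alpha L_{\alpha-\gamma}.
$$
Until linear independence is proved, this is an operation on coefficient arrays.

**Lemma 3.** *If $k\le\varepsilon m_1^{1/(1+2\nu)}$ and $\varepsilon$ is small enough, the $L_\alpha$ with $|\alpha|\le k$ are linearly independent. Moreover, under $\tilde\psi$,*
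$$
\|D^\gamma P\|_2\le\lambda^{|\gamma|}\|P\|_2,\qquad\lambda=C(k/m_1)^{1/2}.
$$

*Proof.* Letting $\psi'\to\psi$ in Condition C2 shows that the standardized Fisher information of each group is at least $4c_0^2I$, for a constant $c_0>0$. This holds in the interior of $\Psi$, and by continuity on all of $\Psi$. Put $\lambda=(k/m_1)^{1/2}/c_0$, so that $k^\nu\lambda\le\varepsilon^{1/2}/c_0$.

Let $E_g$ integrate out group $g$ of $y_B$, and let $C_{g\gamma}$ be its coefficients from Lemma 1. These have mean zero for $\gamma\ne0$. Leibniz's rule therefore gives $L_\alpha=\sum_{\gamma\le\alpha}C_{g\gamma}E_gL_{\alpha-\gamma}$, and hence
$$
P-E_gP=\sum_{\gamma\ne0}C_{g\gamma}\,E_gD^\gamma P. \tag{A6}
$$
The two factors in each term are independent.

We use induction on the degree of the array, degree zero being trivial. Let $A=\max_{|\gamma|=1}\|D^\gamma P\|_2$. The induction hypothesis gives $\|D^\gamma P\|_2\le\lambda^{|\gamma|-1}A$ for $\gamma\ne0$. There are at most $r^j$ multi-indices of order $j$. By Lemma 1(i) and (A3), the terms of (A6) with $|\gamma|\ge2$ have total norm at most $C\lambda A$.

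Applying (A6) to $D^\gamma P$ with $|\gamma|=1$ shows in the same way that $\|D^\gamma P-E_gD^\gamma P\|_2\le C\lambda A$. By the information bound, the sum of the terms of (A6) with $|\gamma|=1$ then has norm at least $2c_0(1-C\lambda)A$. For small $\varepsilon$ we obtain
$$
\|P-E_gP\|_2\ge c_0A\quad\text{for every }g.
$$

On the other hand, $P$ is a sum of functions of at most $k$ groups each. Its orthogonal analysis of variance decomposition $P=\sum_JP_J$ (Efron & Stein, 1981) thus involves only sets $J$ of at most $k$ groups. Therefore
$$
m_1c_0^2A^2\le\sum_g\|P-E_gP\|_2^2=\sum_J|J|\,\|P_J\|_2^2\le k\|P\|_2^2 .
$$
So $A\le\lambda\|P\|_2$, which completes the induction.

If a nonzero array gave $P=0$, choose $\gamma$ of maximal order with $x_\gamma\ne0$. Then $D^\gamma P=x_\gamma\neq0$, contradicting the inequality. □

### *Proof of Theorem 1*

Taking $\varepsilon$ small forces $m$ to be large, so Lemma 2 applies to $\tilde\psi$. Lemma 3 shows that (4) has a unique solution. Fix $i$ and omit it from $G_i$, $U_i$ and $S_i$.

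*Step 1: localization.* Put $\delta=|\psi-\tilde\psi|_{\tilde\psi}$ and $\mathcal A=\{m_1\delta^2\le k\}$. On $\mathcal A$ we have $k^\nu\delta\le\varepsilon^{1/2}$. Since $m_1\le\varepsilon m$, Lemma 2 gives, for any fixed $C'$ and small enough $\varepsilon$,
$$
\mathrm{pr}(\mathcal A^c)\le Ce^{-3k},\qquad E\{\exp(C'm_1\delta^2)I_{\mathcal A}\}\le C. \tag{A7}
$$

Choose $Z$ attaining the infimum in (3), which is possible because the sample space is finite. Put $H=[E_\psi\{(W_i-Z)^4\mid y_{-i}\}]^{1/4}$, so that $\|H\|_4\le R$. For every $\psi'$ we have $G(\psi')=E_{\psi'}(W_i-Z\mid y_{-i})$. If $|\psi'-\psi|_\psi\le c$, Lemma 1(ii) gives $E_{\psi'}\{(W_i-Z)^2\mid y_{-i}\}\le CH^2$. By Lemma 1(i), in standardized coordinates at $\psi'$,
$$
|G(\psi')|\le CH,\qquad|\partial^\alpha G(\psi')|/\alpha!\le CH(C|\alpha|^\nu)^{|\alpha|}\quad(\alpha\ne0). \tag{A8}
$$

In Steps 2 and 3, condition on all data other than $y_i$ and $y_B$, and work on $\mathcal A$. For $0\le x\le1$, put $\psi_x=\tilde\psi+x(\psi-\tilde\psi)\in\Psi$. Let $p_x$, $E_x$ and $\|\cdot\|_{q,x}$ refer to $y_B$ under $\psi_x$. Put $h=\|H\|_{4,1}$, so that $Eh^4\le R^4$. By Lemma 1(ii) and (A1),
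$$
\|p_x/p_{x'}\|_{4,x'}\le e^{Cm_1\delta^2},\qquad\|H\|_{2,x}\le he^{Cm_1\delta^2}\qquad(0\le x,x'\le1). \tag{A9}
$$

*Step 2: size of the correction.* Let $\Pi$ be the orthogonal projection in $L^2(p_0)$ on the span of the $L_\alpha$. With adjoints taken on this span, the solution of (4) is
$$
U=\sum_{1\le|\alpha|\le k}(D^\alpha)^*\,\Pi G_\alpha ,
$$
as is seen by taking inner products with each $L_\gamma$. Lemma 3, (A8) and (A3) give $\|U\|_{2,0}\le C\lambda\|H\|_{2,0}$. By Hölder's inequality, $E_x|U|^{3/2}\le\|U\|_{2,0}^{3/2}\|p_x/p_0\|_{4,0}$. Hence
$$
\|U\|_{3/2,x}\le C\lambda he^{Cm_1\delta^2}. \tag{A10}
$$

*Step 3: conditional bias.* Let $M_j=\partial_x^jp_x/(j!\,p_x)$, and let $M_{gj}$ be the same quantity for group $g$. For $j\le k+1$, $M_j$ is the coefficient of $\zeta^j$ in
$$
\prod_g\Big(1+\sum_{j'=1}^{k+1}\zeta^{j'}M_{gj'}\Big).
$$
Lemma 1(i) gives $\|M_{gj}\|_{4,x}\le(Cj^\nu\delta)^j$. For complex $|\zeta|=4$, each inner sum has mean zero and, by (A3), $L^4$ norm at most $C\delta$. Independence, (A2) and Cauchy's formula now give
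$$
\|M_j\|_{4,x}\le4^{-j}e^{Cm_1\delta^2}\qquad(0\le j\le k+1).
$$
By (A8), $g_j=\partial_x^jG(\psi_x)/j!$ satisfies $|g_j|\le CH4^{-j}$ in the same range, for small $\varepsilon$.

By (4), the function $\phi(x)=E_x\{S-G(\psi_x)\}$ and its first $k$ derivatives vanish at zero. Taylor's theorem gives an $x\in(0,1)$ with
$$
\phi(1)=E_x(SM_{k+1})-\sum_{j=0}^{k+1}E_x(g_jM_{k+1-j}).
$$
By Hölder's inequality and (A8)–(A10), $|\phi(1)|\le Ck4^{-k}he^{Cm_1\delta^2}$. Removing the conditioning and using (A7), we obtain
$$
|E[\{S-G(\psi)\}I_{\mathcal A}]|\le CRe^{-k}. \tag{A11}
$$

*Step 4: truncation.* On $\mathcal A$, (A8) gives $|G(\tilde\psi)-G(\psi)|\le CH\delta\le CH(k/m_1)^{1/2}$. Together with (A10) and (A7), this yields
$$
\|\{S-G(\psi)\}I_{\mathcal A}\|_{3/2}\le CR(k/m_1)^{1/2}. \tag{A12}
$$
In particular $\|SI_{\mathcal A}\|_{3/2}\le CR$. Since $|\bar S-S|\le e^{-k}|S|^{3/2}$,
$$
E(|\bar S-S|I_{\mathcal A})\le CR^{3/2}e^{-k}.
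$$
Off $\mathcal A$, (A7) gives
$$
E\{|\bar S-G(\psi)|I_{\mathcal A^c}\}\le e^{2k}\mathrm{pr}(\mathcal A^c)+R\,\mathrm{pr}(\mathcal A^c)^{3/4}\le C(1+R)e^{-k}.
$$
Add these two bounds to (A11), use $E\{G_i(\psi)\}=E(W_i)$, and sum over $i$ to obtain (6). Adding them to (A12) and summing gives (7). □

### *Proof of Proposition 1*

*Case (a).* Let $\theta_i=(\beta_w,\xi_i)$, where $\xi_i=\Gamma a_i+b_i$. For a cluster in a group, let $\check\theta_i=(\check\beta_w,\check\xi_i)$ solve
$$
\sum_ju_{ij}\{y_{ij}-\mu(u_{ij}^{\rm T}\theta)\}=0,
$$
and set it to zero if there is no solution. The left side is the gradient of a strictly concave function. On the unit ball about $\theta_i$, this function has curvature at least $n/A$, where $A=\exp\{C(1+|\xi_i|^2)\}$. Its gradient at $\theta_i$ has norm $n^{1/2}X$, where $E(X^2\mid\xi_i)\le C$. By concavity, $n^{1/2}|\check\theta_i-\theta_i|\le2AX$ whenever $2AX<n^{1/2}$. Since $E(AX)^c\le C$ for small $c$,
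$$
\mathrm{pr}(n^{1/2}|\check\theta_i-\theta_i|>x)\le Cx^{-c}\qquad(0<x<n^{1/2}). \tag{A13}
$$

Let $t$ be the standardized coordinates of $\psi'-\psi$ at $\psi$, and put $\delta=|t|$. Then $\delta\le Cn$.

Suppose first that $\delta\ge\delta_1$, a large constant. Put $x=\delta^{1/4}$, which is below $n^{1/2}$ for large $n_0$. If $|t_1|\ge\delta/2$, then by (A13) the event $\{n^{1/2}|\check\beta_w-\beta_w|\le x\}$ tests $\psi$ against $\psi'$ with both errors at most $Cx^{-c}$.

Otherwise $|t_2|\ge\delta/2$ or $|t_3|\ge\delta/2$. Since $\sum_{i\in g} a_ia_i^{\rm T}\ge\kappa I$ and $t_3\ge-I$, there are then a cluster $i\in g$ and a vector $h$ with $h^{\rm T}Vh=1$ such that $h^{\rm T}(\xi_i-\Gamma a_i)$ has second moment at least $c\delta$ under $\psi'$. Being normal, it lies in $[-3x,3x]$ with probability at most $Cx/\delta^{1/2}$. Under $\psi$ it has mean zero and variance at most one. As $|h|\le n^{1/2}$, the event $\{|h^{\rm T}(\check\xi_i-\Gamma a_i)|\le2x\}$ again gives errors at most $Cx^{-c}$.

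The affinity is at most the sum of the square roots of the two errors. It is therefore at most $(1+\delta^2)^{-c}$ once $\delta_1$ is large.

For $\delta\le\delta_1$, it suffices to show that the total variation distance $d$ is at least $c\delta$, because the affinity is at most $(1-d^2)^{1/2}$. Fix $\psi$, and put
$$
\Lambda=\mathrm{diag}(n^{1/2}I,V^{-1/2}),\qquad\theta_i^\circ=(\beta_w,\Gamma a_i),\qquad T=\Lambda(\theta_i-\theta_i^\circ),\qquad\check T=\Lambda(\check\theta_i-\theta_i^\circ).
$$
Both $\Lambda^{-1}$ and $n^{-1/2}\Lambda$ are bounded. Let $E_t$ denote expectation under the parameter with coordinates $t$, where $|t|\le\delta_1$ and the covariance matrix is nonnegative definite. Under this parameter $T$ is normal, and
$$
E_te^{\mathrm i\omega^{\rm T}T}=E_0e^{\mathrm i\omega^{\rm T}T}\,\exp(\mathrm i\omega_1^{\rm T}t_1+\mathrm i\omega_2^{\rm T}t_2a_i-\omega_2^{\rm T}t_3\omega_2/2).
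$$
The first factor is at least $e^{-1/2}$ for $|\omega|\le1$. Given $t$, we can choose $i\in g$ and $|\omega|\le1$ so that the exponent has modulus between $c|t|$ and $1/2$. Then
$$
|(E_t-E_0)e^{\mathrm i\omega^{\rm T}T}|\ge c|t|.
$$

Take a smooth, compactly supported $\chi$ that equals one on the unit ball, and put $f=\chi(\theta_i/M)e^{\mathrm i\omega^{\rm T}T}$ with $M\ge1$. As a function of $T$, the difference $f-e^{\mathrm i\omega^{\rm T}T}$ has bounded derivatives, and it vanishes for $|\theta_i|\le M$. By the heat equation, its expectation has gradient in $t$ at most $C\,\mathrm{pr}_t(|\theta_i|\ge M)$. Fixing $M$ large, we obtain $|(E_t-E_0)f|\ge c|t|$.

It remains to replace $f$ by a statistic. Define
$$
J=n^{-1}\sum_j\mu'u_{ij}u_{ij}^{\rm T},\qquad K=n^{-1}\sum_j\mu(1-\mu)u_{ij}u_{ij}^{\rm T},\qquad\Xi(\theta)=J^{-1}KJ^{-1},
$$
with $\mu,\mu'$ evaluated at $u_{ij}^{\rm T}\theta$. On compact sets $\Xi$ is bounded and Lipschitz, uniformly over the designs. Given $\theta_i$, Taylor expansion and the central limit theorem for bounded summands show that $n^{1/2}(\check\theta_i-\theta_i)$ is asymptotically $N\{0,\Xi(\theta_i)\}$, uniformly on compact sets and over the designs. Hence the uniformly bounded statistic
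$$
\check f=\chi(\check\theta_i/M)\exp\{\mathrm i\omega^{\rm T}\check T+\omega^{\rm T}\Lambda\Xi(\check\theta_i)\Lambda\omega/(2n)\}
$$
has $F(t)=E_t(\check f-f)$ bounded in modulus by a positive sequence $\epsilon_n\to0$, uniformly in $\psi,t,\omega$ and the design.

By Lemma 1(i) and the heat equation, $F$ has bounded second derivatives for $|t|\le1/2$. Take difference quotients with step $\epsilon_n^{1/2}$ along a fixed basis of directions having $t_3\ge0$. They give $|\nabla F(0)|\le C\epsilon_n^{1/2}$. It follows that
$$
|F(t)-F(0)|\le C\epsilon_n^{1/2}|t|,
$$
by Taylor's theorem if $|t|\le\epsilon_n^{1/2}$ and by the uniform bound otherwise. For large $n_0$ we conclude that $|(E_t-E_0)\check f|\ge c|t|$, so $d\ge c\delta$.

*Case (b).* The following argument works for any fixed bound on $n$. The norms $|\cdot|_\psi$ are uniformly equivalent to the Euclidean norm, and the parameters and group designs range over compact sets. By compactness, $d\ge c\delta$ follows if, for each design, $\psi\mapsto p_\psi$ is injective and has an injective derivative on $\Psi_1$.

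Given that a cluster total equals one, the success occurs at $j$ with probability proportional to $\exp(\beta_w^{\rm T}w_{ij})$. By the condition on the $w_{ij}$, these probabilities determine $\beta_w$, and their directional derivatives vanish only if $\Delta_w=0$. We may therefore fix $\beta_w$.

The probabilities of the totals $0,1,2$ determine $Ef(\xi_i)$ for all $f(\xi)=\pi(\xi)P(e^\xi)$, where $P$ is a polynomial of degree at most two and
$$
\pi(\xi)=\prod_j\{1+\exp(\beta_w^{\rm T}w_{ij}+\xi)\}^{-1}.
$$
Write $\tau=\Gamma a_i$. A nonzero difference of two normal densities changes sign at most twice, and so does a nonzero directional derivative of a normal density. Some $f$ has the same sign pattern, and so has a nonzero integral against it. This classical argument proves both injectivity claims for $(\tau,\Sigma)$ when the variances are positive.

If $\Sigma=0$, the function $f=\pi(\xi)(e^\xi-e^\tau)^2$ distinguishes the point mass at $\tau$ from every other distribution. The directional derivative of $Ef$ is now $\Delta_\tau f'(\tau)+\Delta_\Sigma f''(\tau)/2$. If it always vanishes, the same $f$ gives $\Delta_\Sigma=0$, and $f=\pi(\xi)(e^\xi-e^\tau)$ then gives $\Delta_\tau=0$. Finally, the values $\Gamma a_i$ in a group determine $\Gamma$. □

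### *Proof of Corollary 1*

By (6) it suffices to bound $R$. The posterior mode is $\hat b_i=\hat\Sigma^{1/2}x$, where $x$ maximizes $l_i(y_i\mid\hat\beta,\hat\Sigma^{1/2}x)-|x|^2/2$. Comparison with $x=0$ gives $|\hat b_i|^2\le Cn$. Each log probability is at most $C(1+\hat\eta_{ij}^2)$ in absolute value, so $|W_i|\le Cn^2$. This proves (ii).

For (i), omit the index $i$ and write $\varrho=\varrho(\psi,\hat\psi)$. Let $P$ project on the column space of the matrix with rows $u_j^{\rm T}$. The mode satisfies $\hat b=\hat\Sigma g$, where $g=\sum_jz_j\{y_j-\mu(\hat\eta_j)\}$. Put
$$
h=\hat V^{-1}(\xi-\hat\Gamma a),\qquad\eta_j^\circ=\hat\beta_w^{\rm T}w_j+(\hat\Gamma a+\hat\Sigma h)^{\rm T}z_j,\qquad\Delta=\hat\eta-\eta^\circ,\qquad s=|\hat\Sigma^{1/2}(g-h)|.
$$
Then $|\eta_j^\circ|\le C(1+|b|)$ and $|\Delta_j|\le Cs$. Also $\eta_j^\circ-\eta_j=(\hat\beta_w-\beta_w)^{\rm T}w_j-h^{\rm T}z_j/n$. Since $V\le(1+\varrho)\hat V$,
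$$
|\eta^\circ-\eta|+|\hat\Sigma^{1/2}h|\le C(\varrho+|\hat V^{1/2}h|)\le C(1+\varrho)(1+|V^{-1/2}b|).
$$

The identity $\Delta^{\rm T}\{y-\mu(\hat\eta)\}=(g-h)^{\rm T}\hat\Sigma g$ can be written as
$$
\Delta^{\rm T}\{\mu(\hat\eta)-\mu(\eta^\circ)\}+s^2=\Delta^{\rm T}\{y-\mu(\eta^\circ)\}-(g-h)^{\rm T}\hat\Sigma h.
$$
Since $\mu'(\eta+x)\ge\mu'(\eta)e^{-|x|}$, the first term is at least $\sum_j\mu'(\eta_j^\circ)\Delta_j^2/(1+|\Delta_j|)$. As $P\Delta=\Delta$, we obtain
$$
|\Delta|^2/(1+s)+s^2\le X(|\Delta|+s),
$$
where
$$
X=Ce^{C|b|}(1+\varrho)\big[1+|V^{-1/2}b|+|P\{y-\mu(\eta)\}|+|P\{y^0-\mu(\eta)\}|\big]\ge1 .
$$
Using $X|\Delta|\le|\Delta|^2/\{2(1+s)\}+X^2(1+s)/2$ gives $s\le4X^2$ and $|\Delta|\le10X^3$. Hence
$$
|(y-y^0)^{\rm T}(\hat\eta-\eta)|\le CX^4 .
$$

The projection $P$ has bounded rank, so the projected residuals have bounded moments by Hoeffding's inequality. With Lemma 2 and the normality of $b$, this gives $EX^{16}\le C$ for $m\ge C$. Finally, $W_i=(y_i-y_i^0)^{\rm T}\hat\eta_i$, and $Z=E\{(y_i-y_i^0)^{\rm T}\eta_i\mid y_i,y_i^0\}$ is admissible in (3). Jensen's inequality gives $R\le C$. □

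### *Proof of Theorem 2*

Let $\beta=0$, $v=\mu(1-\mu)$ and $A(\Sigma)=Ev(b_i)$. By symmetry, the totals 1 and 2 each have probability $3A/2$, and the totals 0 and 3 each have probability $(1-3A)/2$. So the expectation of any statistic is a polynomial in $A$ of degree at most $m$.

The successive increments of the empirical logit are $d_0,d_1,d_0$, where $d_0=\log(21/5)$ and $d_1=\log(25/9)$. Conditioning on $b_i$ and on two of the three responses gives
$$
E(W_i)=3E[v\{(1-2v)d_0+2vd_1\}]=3d_0A+6(d_1-d_0)E(v^2).
$$
For $\Sigma>0$ we have $A'(\Sigma)=E\{b_iv'(b_i)\}/(2\Sigma)<0$. Thus $E(v^2)=F(A)$, where $F$ is real analytic on $(0,1/4)$ and continuous at $A(0)=1/4$. Since $d_1\ne d_0$, we have $e_m\ge c\,\epsilon_m$, where $\epsilon_m$ is the error of best uniform approximation to $F$ on $[A(\Sigma_1),A(\Sigma_0)]$ by polynomials of degree at most $m$.

We use Bernstein's theorem (DeVore & Lorentz, 1993, Ch. 7, §8). If $\limsup\epsilon_m^{1/m}<1$, the function extends holomorphically to a neighbourhood of the closed interval. If the limit superior is zero, it extends to an entire function.

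Consequently, if either assertion of Theorem 2 failed, $F$ would extend holomorphically to a neighbourhood of $1/4$. For the first assertion this uses the identity theorem on $(0,1/4)$. Now $v''=v-6v^2$, so the heat equation gives
$$
A'(\Sigma)=\{A-6F(A)\}/2,\qquad A(0)=1/4 .
$$
The right side would be holomorphic near $1/4$, so $A$ would have a convergent Taylor series at zero.

The coefficients of that series are $v^{(2j)}(0)/(2^jj!)$. The even function $v$ has poles at $\pm\mathrm i\pi$, so $|v^{(2j)}(0)|\ge(2j)!\,4^{-2j}$ for infinitely many $j$. The series therefore has radius of convergence zero, a contradiction. □
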